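# Sharp dimension thresholds for Gaussian approximation of contractive Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian approximation for the maximum of a sum of $n$ consecutive states of a $p$-dimensional, possibly time-varying Markov chain. The chain contracts in the Euclidean norm and is Lipschitz in its innovation, whose coordinates are i.i.d. with a bounded law $\mu$. Zhang and Cheng (*Bernoulli* **24** (2018)) proposed a block structure to control such chains in high dimensions. We show that the admissible dimension without blocks is decided by $\mu$. Suppose that $p\ge n$, $\log p=o(n)$, and that each coordinate of the normalized sum has variance of order one and boundedly many near duplicates. If $\mu$ satisfies a Poincaré inequality, the approximation is uniformly valid exactly when $\log p=o(n^{1/3})$. If $\mu$ has disconnected support, it is uniformly valid exactly when $p=o(n^2/\log^6n)$, or exactly when $\log p=o(n^{1/5})$ if the coordinates of the chain are uniformly bounded. These thresholds follow from upper and lower bounds in terms of a one-dimensional transport constant of $\mu$.

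## 1. Introduction

Let $\mu$ be a nondegenerate law on $[-1,1]$ with mean zero, and let $\epsilon_i$, $i\in\mathbb Z$, be independent with law $\mu^{\otimes p}$. We consider chains in $\mathbb R^p$ of the form
$$x_i=H_i(x_{i-1},\epsilon_i),\qquad |H_i(x,e)-H_i(\bar x,\bar e)|\le\varrho|x-\bar x|+|e-\bar e|,\tag{1}$$
where $0<\varrho<1$ and $|\cdot|$ is the Euclidean norm. Put $X=n^{-1/2}\sum_{i=1}^n(x_i-\mathbb Ex_i)$, $\Sigma=(\sigma_{jk})=\operatorname{cov}(X)$ and $Y\sim N(0,\Sigma)$. With $T_X=\max_jX_j$ and $T_Y=\max_jY_j$, we ask how fast $p$ may grow if
$$\rho_n=\sup_{t\in\mathbb R}|P(T_X\le t)-P(T_Y\le t)|$$
is to vanish for all such chains.

For independent vectors, Chernozhukov, Chetverikov and Kato [4] showed that $p$ may be exponentially large. Zhang and Cheng [19] extended this to nonstationary series with geometrically decaying physical dependence, for $\log p\lesssim n^c$ with $c<1/11$; see also [1, 20]. Their Example 2.4 treats contractive chains, of which (1) is a subclass. They point out that the moment constant in that example grows with $p$. They suggest splitting the chain into autonomous blocks of size $D$, and they assume tail bounds on the states separately.

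The recent sharp results in [5], for independent vectors, and in [14], for stationary series, take coordinatewise tail and dependence constants as given. They do not say how large these constants are under (1), or whether blocks are needed.

We find that blocks are unnecessary for some innovation laws and indispensable for others. For uniform innovations, variance bounds alone give $\rho_n\to0$ when $\log p=o(n^{1/3})$. For random signs, we construct a stationary autoregression $x_i=\Psi(x_{i-1})+\epsilon_i$, with an arbitrarily small Lipschitz constant, for which $\rho_n\to1$ at $p\asymp n^2\log^3n$. In fixed dimension, one attraction of physical dependence is that it handles discrete and continuous noise alike. In high dimensions the two can separate polynomial from exponential growth of $p$.

Both cases are governed by
$$\kappa(d)=1+\sup_{\nu}\frac{W_2^2(\nu,\mu)}{\chi^2(\nu|\mu)+1/d}.\tag{2}$$
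Here $W_2$ is the quadratic Wasserstein distance, $\chi^2(\nu|\mu)=\int(d\nu/d\mu-1)^2d\mu$, and $\nu$ ranges over laws on the line with $\chi^2(\nu|\mu)<\infty$. Under the conditions of Corollary 2.1, with no bound on the states, blocks of size $D$ are admissible exactly when $\kappa(D)\log^3p=o(n)$.

Section 2.1 identifies $\kappa$ with the largest variance of a Lipschitz function. Section 2.2 states the bounds on $\rho_n$, and Section 2.3 evaluates them for particular laws. The Appendix contains the proofs.

Throughout, $n\ge3$, $l=\log(pn)$ and $\log_+=\max(\log,0)$. We write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|_\infty$ for the maximum norm. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on the sample size, the dimensions or the envelope $\mathfrak D$ below.

## 2. Gaussian approximation and its limits

### 2.1. Lipschitz functions of the innovations

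By (2), $\kappa(d)$ is nondecreasing and $\kappa(d)/d$ is nonincreasing. Write $\chi$ for the square root of $\chi^2(\nu|\mu)$. Since $W_2^2\le4d_{TV}(\nu,\mu)\le2\chi$,
$$1\le\kappa(d)\le1+\sqrt d.\tag{3}$$

**Proposition 2.1.** *Let $P=\mu^{\otimes d}$ and $\kappa=\kappa(d)$.*

(a) *If $f$ is 1-Lipschitz with median zero, then for all $t\ge0$,*
$$P(|f|\ge t+10\sqrt\kappa)\le\tfrac12P(|f|>t).$$

(b) *There is a 1-Lipschitz $g:\mathbb R^d\to[0,\infty)$ with $P(g>0)\le1/2$ and $P(g\ge c\sqrt\kappa)\ge c$, where $c$ depends only on $\mu$.*

(c) *The sequence $\kappa(d)$ is bounded if and only if $\mu$ satisfies a Poincaré inequality: $\operatorname{var}_\mu\varphi\le C\int(\varphi')^2d\mu$ for all smooth $\varphi$.*

Thus the largest variance of a 1-Lipschitz function is of order $\kappa(d)$, in every dimension.

**Remark 2.1.** Part (c) is essentially the equivalence found by Jourdain [15]. Dimension-free concentration was characterized in [11, 12], and (a) and (b) are a counterpart in each fixed dimension. Fluctuations of order $d^{1/4}$ for nonconvex Lipschitz functions of signs are classical [17]. The transfer of concentration from innovations to contractive chains is studied in [7, 8].

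### 2.2. Upper and lower bounds

**Assumption 2.1.** Condition (1) holds and $\sup_i|H_i(0,0)|<\infty$. The indices $1,\dots,p$ are partitioned into blocks of size at most $D\le p$. For each block $J$, the $J$-coordinates of $H_i(x,e)$ depend only on $(x_J,e_J)$.

The backward iterates then converge to a causal process $x_i$, and $x_{i,J}$ is $\varrho^{i-k}$-Lipschitz in $\epsilon_{k,J}$ for $k\le i$. The choice $D=p$ imposes no structure.

**Assumption 2.2.** For all $j$, $0<c_1\le\sigma_{jj}\le c_2$. For some $\mathfrak D\in[2,\infty]$ and all $i,j$, $|x_{ij}-\mathbb Ex_{ij}|\le\mathfrak D$ almost surely.

The choice $\mathfrak D=\infty$ imposes no tail condition. With $\kappa=\kappa(D)$, define
$$b=b(D)=(\mathfrak D\wedge\sqrt\kappa)\{1+\log_+(\sqrt\kappa/\mathfrak D)\},\qquad \delta_n=\frac{b\,l^{3/2}}{\sqrt n}.$$
Up to constants, $b$ is the total response to a shock of size $\sqrt\kappa$ that decays geometrically and is clipped at $\mathfrak D$. Note that $1\le b\le\sqrt\kappa$. We count near duplicates by
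$$K=\max_j\#\{k:\operatorname{var}(X_j-X_k)<c_1\}.$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2,*
$$\rho_n\le C\{\delta_n\log^2(eK)\}^{1/4}\qquad\text{and}\qquad K\le C\kappa(D),$$
*where $C$ depends only on $\varrho,c_1,c_2$.*

Our main result shows that $\delta_n$ must vanish, whatever the law $\mu$ and however strong the contraction.

**Theorem 2.2.** *Fix $\mu$, $\varrho$ and $\eta\in(0,1]$. There are $c,c_1>0$, depending only on these, with the following property. Let $p$, $D$ and $\mathfrak D\in[2,\infty]$ vary with $n$ so that*
$$p\ge n,\qquad\log p=o(n),\qquad5\le D\le p,\qquad b(D)\,p/D\ge p^\eta.\tag{4}$$
*For all large $n$ there is a chain $x_i=\Psi_i(x_{i-1})+\Gamma\epsilon_i$ that satisfies Assumptions 2.1 and 2.2 with $c_2=2$, has $K=1$, and obeys*
$$\rho_n\ge c\,(\delta_n\wedge1).$$
*If $\delta_n\to\infty$, then $\rho_n\to1$ for these chains.*

Call the approximation *uniformly valid* if, for all fixed $c_1,c_2,K_0$, the supremum of $\rho_n$ over chains satisfying Assumptions 2.1 and 2.2 with $K\le K_0$ tends to zero. A chain with smaller blocks also satisfies Assumption 2.1, so the two theorems give the following criterion.

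**Corollary 2.1.** *Let $p\ge n$ and $\log p=o(n)$. Suppose that for some fixed $\eta>0$ and all large $n$ there is an integer $D'\in[5,D]$ with $b(D')\ge\eta b(D)$ and $b(D')p/D'\ge p^\eta$. Then the approximation is uniformly valid if and only if*
$$b(D)^2\log^3p=o(n).$$
*The condition on $D'$ holds for every $\mu$ when $5\le D\le p^{1-\eta}$.*

The chains in Theorem 2.2 vary with time, as [19] permits. For signs, the collapse to polynomial dimension also occurs under stationarity.

**Proposition 2.2.** *Let $\mu$ be uniform on $\{-1,1\}$ and fix $\varrho\in(0,1)$. There is $C_0$ such that, if $p\ge C_0n^2\log^3n$, some $\varrho$-Lipschitz maps $\Psi:\mathbb R^p\to\mathbb R^p$ give stationary chains $x_i=\Psi(x_{i-1})+\epsilon_i$ with $\rho_n\to1$. These chains are 1-dependent, their coordinates have uniformly bounded fourth moments, and the entries of $\Sigma-I_p$ tend to zero uniformly.*

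**Remark 2.2.** These examples do not contradict Corollary 2.2 of [19], whose tail and dependence constants are hypotheses. They show that contraction does not supply those hypotheses. By Proposition 2.1(a), the $L^q$ physical dependence measure at lag $k$ is at most $Cq\sqrt{\kappa(D)}\varrho^k$. By part (b), the factor $\sqrt{\kappa(D)}$ cannot be reduced.

**Remark 2.3.** For stationary series, Jirak, Peer and Wu [14] obtain the rate $n^{-1/2}$ with no covariance condition. Their constant involves moments of order $l$, which can grow with $l$ under (1) even for uniform innovations. Theorem 2.1 is aimed at the dimension threshold, and we do not claim that its exponent $1/4$ is optimal.

### 2.3. Examples

**Example 2.1 (Disconnected support).** Move mass $c/\sqrt d$ across a gap in the support by rescaling $\mu$ on its two sides. Then $\chi^2\asymp1/d$ and $W_2^2\gtrsim d^{-1/2}$. With (3), this gives $\kappa(d)\asymp\sqrt d$. If $\log p=n^\theta$ with $0<\theta<1/3$ and $\mathfrak D=\infty$, the admissible block sizes are therefore exactly $D=o(n^{2-6\theta})$.

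**Example 2.2 (A density with a zero).** Let $\mu$ have density proportional to $|x|^a$ on $[-1,1]$, with $a\ge0$. Then
$$\kappa(d)\asymp\begin{cases}1,&a<1,\\ \log(ed),&a=1,\\ d^{(a-1)/(2a+2)},&a>1.\end{cases}\tag{5}$$
Concentration of such products is studied by Shioya [18], and we claim no novelty for these orders. They follow quickly from (2).

Put $\alpha=1/(a+1)$ and $Q(t)=\operatorname{sign}(2t-1)|2t-1|^\alpha$, which on $(0,1)$ is the quantile function of $\mu$. The quantile function of $\nu$ lies between $Q(t-\chi)$ and $Q(t+\chi)$. Hence, for $\chi\le1$,
$$W_2^2\lesssim\chi^2I(\chi),\qquad I(\chi)=\int_0^1(s+\chi)^{2\alpha-2}ds.$$
This order is attained by $d\nu=(1+\chi\operatorname{sign}x)\,d\mu$, whose quantile function is at least $Q(t+\chi/8)$ on $[1/2,3/4]$. Since $I$ is nonincreasing and $\chi^2I(\chi)$ is increasing, $\kappa(d)\asymp I(d^{-1/2})$. This is (5).

Table 1 applies Corollary 2.1 with $D=p$. We take $D'=p$ when $\mathfrak D=\infty$ and $\kappa$ grows polynomially, and $D'=\lfloor\sqrt p\rfloor$ otherwise.

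**Table 1.** Necessary and sufficient conditions for uniform validity without blocks, when $p\ge n$ and $\log p=o(n)$.

| Innovation law | $\mathfrak D=\infty$ | $\mathfrak D$ fixed and finite |
|---|---|---|
| Poincaré, including $a<1$ | $\log p=o(n^{1/3})$ | $\log p=o(n^{1/3})$ |
| $a=1$ | $\log p=o(n^{1/4})$ | $\log p=o(n^{1/3}/\log^{2/3}n)$ |
| $a>1$ | $p=o\{(n/\log^3n)^{(2a+2)/(a-1)}\}$ | $\log p=o(n^{1/5})$ |
| Disconnected support | $p=o(n^2/\log^6n)$ | $\log p=o(n^{1/5})$ |

Since $K\le C\kappa$, the first row holds with no restriction on $K$. The second row and the column $\mathfrak D=\infty$ hold without that restriction up to powers of $\log n$. The two $n^{1/5}$ conditions remain necessary, but we have not proved them sufficient for unrestricted $K$.

## Appendix

### A.1. Proof of the result in Section 2.1

**Proof of Proposition 2.1.** (a) Let $\varphi$ be continuous on $[-1,1]$ with oscillation at most 2. Put
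$$\varphi^*(x)=\max_{|y|\le1}\{\varphi(y)-(x-y)^2\}.$$
Let $\nu$ have $\mu$-density $1+(\varphi-\mu\varphi)/(2\kappa)$. Then $\nu\varphi=\mu\varphi+\operatorname{var}_\mu\varphi/(2\kappa)$ and $\chi^2=\operatorname{var}_\mu\varphi/(4\kappa^2)$. Also $\nu\varphi-\mu\varphi^*\le W_2^2\le\kappa(\chi^2+1/d)$. Therefore
$$\operatorname{var}_\mu\varphi\le4\kappa\{\mu(\varphi^*-\varphi)+\kappa/d\}.\tag{6}$$

We now adapt the expansion argument of Gromov and Milman [13]. Let $A=\{x\in[-1,1]^d:f(x)\ge t+10\sqrt\kappa\}$, assumed nonempty. Let $d_A$ be the distance to $A$, and put $r=8\sqrt\kappa$ and $F=(d_A\wedge r)^2/2$.

Along each coordinate of the cube, $F$ oscillates by at most 2. It is constant along every coordinate segment through $x$ unless $d_A(x)<r+2$. Write $F^{*j}$ for the operation $*$ applied in coordinate $j$. If $d_A(x)\ge r$, then $F^{*j}(x)=F(x)$. Otherwise let $x-u$ be a nearest point of $A$. Then
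$$F^{*j}(x)-F(x)\le\sup_s\{\tfrac12(u_j+s)^2-\tfrac12u_j^2-s^2\}=\tfrac12u_j^2.$$
Apply the Efron–Stein inequality, using (6) only on segments where $F$ is not constant. This gives
$$\operatorname{var}F\le4\kappa(r^2/2+\kappa)P(d_A<r+2)\le132\kappa^2P(f>t).$$
On the other hand $P(d_A\ge r)\ge P(f\le t)\ge1/2$, so
$$\operatorname{var}F\ge P(A)r^4/8=512\kappa^2P(A).$$
Thus $P(A)\le P(f>t)/2$. Adding the same bound for $-f$ proves (a).

(b) If $\kappa<34$, take the positive or negative part of $x_1$ minus its median. Now let $\kappa\ge34$, and choose $\nu$ with $W_2^2\ge(\kappa-1)(\chi^2+1/d)/2$. Since $W_2^2\le4$, the integer $k=\lfloor(\chi^2+1/d)^{-1}\rfloor$ lies in $[1,d]$. It satisfies $k\chi^2\le1$ and $kW_2^2\ge(\kappa-1)/4$.

Kantorovich duality gives continuous $\varphi,\psi$ on $[-1,1]$, with oscillations at most 4, such that
$$\varphi(x)-\psi(y)\le(x-y)^2,\qquad\nu\varphi-\mu\psi=W_2^2.$$
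In $[-1,1]^k$ define
$$A=\Big\{y:\sum_j\psi(y_j)\le k\mu\psi+2\Big\},\qquad B=\Big\{x:\sum_j\varphi(x_j)\ge k\nu\varphi-2\Big\}.$$
Their squared distance is at least $kW_2^2-4\ge\kappa/8$.

Any sum $S$ of independent centered variables bounded by 4 satisfies $P(S\ge-2)\ge1/76$. If $v=\mathbb ES^2<1$, this follows from Chebyshev's inequality. Otherwise $\mathbb ES^4\le19v^2$, so $(\mathbb E|S|)^2\ge v/19$ by Hölder's inequality, and $P(S>0)\ge(\mathbb ES_+)^2/v\ge1/76$.

Hence $\mu^{\otimes k}(A)$ and $\nu^{\otimes k}(B)$ are at least $1/76$. By the Cauchy–Schwarz inequality,
$$\mu^{\otimes k}(B)\ge\nu^{\otimes k}(B)^2(1+\chi^2)^{-k}\ge76^{-2}e^{-1}.$$
Subtract from $d_A$ its median. Either the positive part is at least $\sqrt{\kappa/32}$ on $B$, or the negative part is at least that large on $A$. This part, as a function of the first $k$ coordinates, serves as $g$.

(c) A Poincaré inequality tensorizes and bounds the variances of all 1-Lipschitz functions. By (b), it therefore bounds $\kappa$. Conversely, if $\kappa$ is bounded, let $d\to\infty$ in (6) and apply the result to $t\varphi$. Let $t\downarrow0$, using $(t\varphi)^*-t\varphi\le t^2(\varphi')^2/4+o(t^2)$. $\square$

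### A.2. Proof of the upper bound

**Proof of Theorem 2.1.** We use the Slepian–Stein interpolation of [4], a covariance representation in the spirit of [2], and the leave-one-block-out device of [19]. The error must be kept linear in $b$, and (8) below achieves this. Set
$$\tau=b/\sqrt n,\quad\Lambda=\log(eK),\quad\varepsilon=(\delta_n\Lambda^2)^{1/4},\quad\psi=\sqrt l/\varepsilon,\quad\beta=\Lambda\psi.$$
We may assume $\varepsilon\le1$. Then $\tau\le1$, $1\le\psi\le\beta$, $\beta\tau l\le1$ and $\psi\beta^2\tau=\varepsilon$.

*Step 1: Finite memory.* Let $\tilde x_i=\mathbb E[x_i\mid\epsilon_{i-L},\dots,\epsilon_i]-\mathbb Ex_i$ and $\tilde X=n^{-1/2}\sum_{i=1}^n\tilde x_i$. The vectors $\tilde x_i$ inherit the Lipschitz bounds and the envelope. Also
$$|x_i-\mathbb Ex_i-\tilde x_i|_\infty\le C\sqrt p\,\varrho^L.$$
Take $L=\lceil Cl\rceil$ so that $|X-\tilde X|_\infty\le1/n$. The entries of $\operatorname{cov}(\tilde X)-\Sigma$ are then $O(1/n)$.

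Let $M$ be the least positive integer with $\sqrt\kappa\varrho^M\le\mathfrak D$. Then $M(\mathfrak D\wedge\sqrt\kappa)\le Cb$. Group the innovations as $\xi_k=(\epsilon_i)_{(k-1)M<i\le kM}$. Let $\mathbb E_k$ integrate out $\xi_k$ alone, and define
$$\Delta_k=I-\mathbb E_k,\qquad\mathcal P_k=\mathbb E[\Delta_k(\cdot)\mid\xi_h,\,h\le k],\qquad\zeta_k=\mathcal P_k\tilde X.$$
Then $\tilde X=\sum_k\zeta_k$ is a martingale decomposition with at most $n+L$ nonzero terms. Each $\zeta_k$ depends only on $\xi_{k-L},\dots,\xi_k$.

*Step 2: Third moments.* Say that a function $z$ of at most $MD$ innovation coordinates has *scale $a$* if $z=z_1+z_2$, where $|z_1|\le a$ almost surely and $z_2$ has Lipschitz constant at most $a/\sqrt{M\kappa}$.

Put $\bar z=z-\mathbb Ez$, and let $f$ be $z_2$ minus its median. Since $\kappa(MD)\le M\kappa$, Proposition 2.1(a) gives $\mathbb E|f|\le20a$, so $|\bar z-f|\le22a$. It also gives, for integers $k\ge0$,
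$$P\{|\bar z|>(45+10k)a\}\le2^{-k}P(|f|>23a)\le2^{-k}P(|\bar z|>a).$$
The last probability is at most $1\wedge(\mathbb E\bar z^2/a^2)$. Consequently,
$$\mathbb E|\bar z|^3\le Ca\,\mathbb E\bar z^2,\qquad\mathbb Ee^{|\bar z|/(Ca)}\le2.\tag{7}$$

Let $W_h$ be the part of the sum $\tilde X$ with $i>(h-1)M$, so that $\zeta_h=\mathcal P_hW_h$. We claim that for $k\le h$, the coordinate $W_{hj}$ has scale $C\tau\varrho^{h-k}$ as a function of $\xi_k$, the other groups being fixed.

If $h\ge k+2$, its Lipschitz constant is at most $Cn^{-1/2}\varrho^{(h-k-1)M}$. This suffices because $\sqrt{M\kappa}\varrho^M\le Cb$. Now let $h\in\{k,k+1\}$. If $\mathfrak D<\sqrt\kappa$, then $|W_{hj}-W_{k+2,j}|\le2M\mathfrak D/\sqrt n\le C\tau$. If $\mathfrak D\ge\sqrt\kappa$, then $M=1$, $b=\sqrt\kappa$, and $W_{hj}$ is $Cn^{-1/2}$-Lipschitz. This proves the claim.

Integrating out other groups preserves scale, so the claim holds for $\zeta_{hj}$ too. Applying (7) conditionally, we obtain
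$$\|\Delta_k\zeta_{hj}\|_3^3\le C\tau\varrho^{h-k}\,\mathbb E\zeta_{hj}^2\quad(k\le h),\qquad\mathbb E_k\exp\{|\Delta_k\tilde X_j|/(C\tau)\}\le2.\tag{8}$$

*Step 3: Summation.* Let $\mathbf T=\sum_k\zeta_k(\Delta_k\tilde X)'$. Since $\mathbb E_k\zeta_k=0$, we have $\mathbb E\mathbf T=\operatorname{cov}(\tilde X)$. For $\mathbf j=(j_1,j_2,j_3)$, put
$$V_{i,\mathbf j}=\big(|\zeta_{ij_1}\Delta_i\tilde X_{j_2}|+|\mathcal P_i\mathbf T_{j_1j_2}|\big)|\Delta_i\tilde X_{j_3}|.$$
We show that
$$\max_{\mathbf j}\sum_i\mathbb EV_{i,\mathbf j}\le C\tau.\tag{9}$$

Fix $\mathbf j$, and set
$$\gamma=\varrho^{1/6},\qquad v_h^3=\tau\sum_{a=1}^3\mathbb E\zeta_{hj_a}^2,\qquad u_i=\sum_h\gamma^{|h-i|}v_h.$$
Young's inequality gives $\sum_iu_i^3\le C\sum_hv_h^3\le C\tau$. By (8), $\|\Delta_k\zeta_{hj_a}\|_3\le C\gamma^{2(h-k)}v_h$ for $k\le h$. Also $\Delta_h\zeta_h=\zeta_h$, and $\Delta_k\zeta_h=0$ for $k>h$. Thus $\|\zeta_{ij_a}\|_3+\|\Delta_i\tilde X_{j_a}\|_3\le Cu_i$.

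The operators $\Delta_i$ commute, have norm at most 2, and satisfy
$$\|\Delta_i(fg)\|_{3/2}\le2\|\Delta_if\|_3\|g\|_3+2\|f\|_3\|\Delta_ig\|_3.$$
Hence, for $k\le h$,
$$\|\Delta_i(\zeta_{kj_1}\Delta_k\zeta_{hj_2})\|_{3/2}\le C\gamma^{2(h-\min(i,k))}v_kv_h\mathbf 1\{i\le h\}\le C\gamma^{|k-i|+|h-i|}v_kv_h.$$
Summing over $k,h$ gives $\|\mathcal P_i\mathbf T_{j_1j_2}\|_{3/2}\le Cu_i^2$. Hölder's inequality yields $\mathbb EV_{i,\mathbf j}\le Cu_i^3$, and (9) follows.

*Step 4: Smooth comparison.* Let $F_\beta(z)=\beta^{-1}\log\sum_je^{\beta z_j}$ and $\underline F=2F_{2\beta}-F_\beta$. Then
$$2\max_jz_j-F_\beta(z)\le\underline F(z)\le\max_jz_j\le F_\beta(z).\tag{10}$$
Let $m$ be $g\circ F_\beta$ or $g\circ\underline F$, where $|g^{(r)}|\le C\psi^r$ for $0\le r\le3$. Put $\omega_j=\partial_jF_\beta+\partial_jF_{2\beta}$. Differentiation gives $\sum_j|\partial_jm|\le C\psi$, $\sum_{j,k}|\partial_{jk}m|\le C\psi\beta$ and $|\partial_{jkr}m|\le U_{jkr}$, where
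$$U_{jkr}=C\psi\beta^2\{\omega_j\omega_k\omega_r+\mathbf 1_{j=k}\omega_j\omega_r+(\mathbf 1_{j=r}+\mathbf 1_{k=r})\omega_j\omega_k+\mathbf 1_{j=k=r}\omega_j\}.$$
These functions satisfy
$$\sum_{\mathbf j}U_{\mathbf j}\le C\psi\beta^2,\qquad U_{\mathbf j}(z+v)\le e^{12\beta|v|_\infty}U_{\mathbf j}(z).\tag{11}$$

Take $Y$ independent of the innovations, and let $Z=\sqrt t\,\tilde X+\sqrt{1-t}\,Y$. Gaussian integration by parts gives
$$2\frac d{dt}\mathbb Em(Z)=t^{-1/2}\sum_i\mathbb E\,\zeta_i'\nabla m(Z)-\mathbb E\langle\Sigma,\nabla^2m(Z)\rangle.$$
The vector $Z_i=Z-\sqrt t\,\Delta_i\tilde X$ does not depend on $\xi_i$. Therefore
$$\mathbb E\,\zeta_i'\nabla m(Z_i)=0,\qquad\mathbb E\langle\mathcal P_i\mathbf T,\nabla^2m(Z_i)\rangle=0.$$
Expand both identities around $Z$ and use $\mathbf T-\mathbb E\mathbf T=\sum_i\mathcal P_i\mathbf T$. This yields
$$\Big|\frac d{dt}\mathbb Em(Z)\Big|\le\sum_{i,\mathbf j}\mathbb E\,U^*_{i,\mathbf j}V_{i,\mathbf j}+C\psi\beta/n,\tag{12}$$
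where $U^*_{i,\mathbf j}$ is the maximum of $U_{\mathbf j}$ on the segment from $Z_i$ to $Z$.

The variable $V_{i,\mathbf j}$ depends only on the groups $\xi_k$ with $|k-i|\le2L$. Resample these groups to obtain $\tilde X^{(i)}$ and $Z^{(i)}$. Then $Z^{(i)}$ has the law of $Z$ and is independent of $V_{i,\mathbf j}$.

Given the other groups, $\tilde X_j$ minus its conditional mean is a sum of $4L+1$ martingale differences. By (8) and Jensen's inequality, they are conditionally sub-exponential with parameter $C\tau$. The same holds for $\tilde X_j^{(i)}$, which has the same conditional mean. Since $L\le Cl$, Bernstein's inequality and a union bound give
$$|\tilde X-\tilde X^{(i)}|_\infty+|\Delta_i\tilde X|_\infty\le C\tau l$$
outside an event of probability at most $(pn)^{-12}$.

When this bound holds, (11) and $\beta\tau l\le1$ imply $U^*_{i,\mathbf j}\le CU_{\mathbf j}(Z^{(i)})$. By (9), this part of the sum in (12) is at most
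$$C\sum_{\mathbf j}\mathbb EU_{\mathbf j}(Z)\sum_i\mathbb EV_{i,\mathbf j}\le C\psi\beta^2\tau.$$
By (8), $\|V_{i,\mathbf j}\|_2\le C(n+L)\tau^3$. The exceptional events thus contribute at most
$$C\psi\beta^2p^3(n+L)^2\tau^3(pn)^{-6}\le C\psi\beta^2\tau.$$
Integrating (12) and recalling Step 1, we get
$$|\mathbb Em(X)-\mathbb Em(Y)|\le C\varepsilon.\tag{13}$$

*Step 5: Removing the smoothing.* Let $w_j=\partial_jF_\beta(Y)$. The usual integration by parts for Gibbs weights (see [3]) gives
$$\sqrt{2c_2l}\ge\mathbb E\sum_jw_jY_j=\frac\beta2\,\mathbb E\sum_{j,k}w_jw_k\operatorname{var}(Y_j-Y_k)\ge\frac{\beta c_1}2\,\mathbb E\big(1-K\max_kw_k\big)_+.$$
So $\max_kw_k\ge1/(2K)$ with probability at least $1-C\varepsilon$. On this event,
$$F_\beta(Y)-T_Y=-\beta^{-1}\log\max_kw_k\le1/\psi.$$

Take $g$ decreasing from 1 to 0 over an interval of length $1/\psi$. Using $\underline F$ for the upper bound and $F_\beta$ for the lower bound, (10) and (13) give
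$$P(T_Y\le t-2/\psi)-C\varepsilon\le P(T_X\le t)\le P(T_Y\le t+2/\psi)+C\varepsilon.$$
Nazarov's inequality [21, Lemma A.1] states that $P(t<T_Y\le t+s)\le Cs\sqrt l$ when $\min_j\sigma_{jj}\ge c_1$. Hence $\rho_n\le C\varepsilon$.

It remains to bound $K$. The matrix $\Sigma$ is block diagonal. For a unit vector $v$ supported on one block, $v'X$ is $a_k$-Lipschitz in that block of $\epsilon_k$, with $\sum_ka_k^2\le C$. Proposition 2.1 and the Efron–Stein inequality give $\|\Sigma\|_{\rm op}\le C\kappa$. Each near duplicate $k$ of $j$ has $\sigma_{jk}>c_1/2$, while $\sum_k\sigma_{jk}^2\le c_2\|\Sigma\|_{\rm op}$. Thus $K\le C\kappa$. $\square$

### A.3. Proofs of the lower bounds

We use Feller's form of Cramér's theorem [10, Theorem 1]. Let $S$ be a sum of independent centered variables bounded by $a$, with $\mathbb ES^2=1$. For $1\le t\le c/a$,
$$\log\frac{P(S>t)}{1-\Phi(t)}=\frac{t^3}6\mathbb ES^3+O(a^2t^4+at),\tag{14}$$
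with absolute constants. Detecting skewness through a maximum of independent coordinates is the method of [6, 9, 16]. Our task is to generate skewness of order $b/\sqrt n$ from the prescribed noise, while preserving contraction, the envelope and the variance bounds.

**Proof of Theorem 2.2.**

*Step 1: A reduction.* The function $b(D)$ is nondecreasing and $b(D)/D$ is nonincreasing. Hence (4) survives a decrease of $D$, and $b(D+1)\le2b(D)$.

Replace $D$ by the largest $D'\in[5,D]$ with $b(D')^2l^2\le n$, or by 5 if there is none. The new value of $\delta_n$ is at least the smaller of the old value and $\sqrt l/2$. Since $l=o(n)$, we may therefore assume that $\tau=b/\sqrt n$ satisfies $\tau\sqrt l\to0$.

*Step 2: The chain.* Let $d=\lfloor D/5\rfloor$, so that $\kappa(d)\ge\kappa/9$. Take $g$ from Proposition 2.1(b) in dimension $d$. Let $r=c\sqrt\kappa$, with $c$ so small that $r\le\sqrt{d\wedge\kappa}$ and $P(g\ge r)\ge c$. The function
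$$h(e,\bar e)=\min\{r,g(e),g(\bar e)\}$$
is 1-Lipschitz on $\mathbb R^{2d}$, with $P(h>0)\le1/4$ and $P(h=r)\ge c^2$.

Let $\sigma_\mu^2$ be the variance of $\mu$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma\int x^3d\mu\ge0$. Set $\lambda=\varrho/2$, $s=\sigma_\mu\sqrt{\eta/10}$, and
$$M=\lceil1+\log_+(\sqrt\kappa/\mathfrak D)\rceil,\qquad R=\lfloor b\rfloor\wedge d,\qquad N=\lfloor n/(2b^2)\rfloor.$$
Then $R\ge b/2$ by (3). Also $M(\mathfrak D\wedge\sqrt\kappa)\le2b$, and so $RNM\le n$.

Form $\lfloor p/D\rfloor$ blocks of size $D$. In each, designate a *source* $u\in\mathbb R^{2d}$, a *register* $w\in\mathbb R^{2d}$ and $R$ *outputs* $o_1,\dots,o_R$. For $1\le q\le RN$, cycle $q$ consists of the times $(q-1)M<i\le qM$ and belongs to output $\lceil q/N\rceil$.

With $\mathbf e=(1,\dots,1)'/\sqrt{2d}$, define
$$z_i=\begin{cases}\lambda s\,h(u_{i-1}/s),&\text{at the first time of a cycle},\\ \lambda\,\mathbf e'w_{i-1},&\text{at the other times of a cycle},\\0,&\text{outside the cycles}.\end{cases}$$
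The chain is
$$u_i=s\epsilon_i^u,\qquad w_i=z_i\mathbf e+s(\epsilon_i^w,-\epsilon_i^w),$$
$$o_{ia}=\epsilon_{ia}^o+\varsigma\min(z_i,\mathfrak D/2)\,\mathbf 1\{i\text{ lies in a cycle of }a\}.$$
Here $\epsilon_i^u$, $\epsilon_i^w$ and $\epsilon_i^o$ are disjoint parts of the block's innovation, of lengths $2d$, $d$ and $R$. Every remaining coordinate is $x_{ij}=s\epsilon_{ij}$.

Since $z_i$ is $\lambda$-Lipschitz in $x_{i-1}$, the map $\Psi_i$ has Lipschitz constant at most $\sqrt2\lambda\le\varrho$. Also $\|\Gamma\|_{\rm op}\le1$. So Assumption 2.1 holds.

*Step 3: Its distribution.* The register noise is orthogonal to $\mathbf e$. At the $k$th time of cycle $q$ we therefore have $z_i=s\lambda^kh_q$, where the variables $h_q=h(\epsilon^u_{(q-1)M})$ are i.i.d. A cycle adds a total in $[0,s]$ to each register coordinate. It adds $\varsigma S_q$ to its output, where
$$S_q=\sum_{k=1}^M\min(s\lambda^kh_q,\mathfrak D/2)\in[0,2b].$$

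If $h_q=r$, at least $cM$ of these terms exceed $c(\mathfrak D\wedge\sqrt\kappa)$, so $S_q\ge cb$. Hölder's inequality gives $\mathbb ES_q\,\mathbb ES_q^2\le P(S_q>0)\,\mathbb ES_q^3$. Since $P(S_q>0)\le1/4$,
$$\mathbb E(S_q-\mathbb ES_q)^3\ge\tfrac14\mathbb ES_q^3\ge cb^3.$$

For large $n$ there are $\bar p=R\lfloor p/D\rfloor\ge p^{\eta/2}$ outputs, and their coordinates $X_j$ are i.i.d. Each is a sum of independent centered terms bounded by $2\tau$, with
$$\sigma^2:=\mathbb EX_j^2\in[\sigma_\mu^2,3/2],\qquad\varsigma\,\mathbb EX_j^3\ge c\tau.\tag{15}$$

Every other $X_j$ is a sum of independent centered terms whose squared ranges total at most $5s^2$. Its variance lies between $c_1:=s^2\sigma_\mu^2$ and $5s^2/4$. All states satisfy $|x_{ij}-\mathbb Ex_{ij}|\le1+\mathfrak D/2\le\mathfrak D$. So Assumption 2.2 holds.

For $j\ne k$, the difference $X_j-X_k$ has variance $2c_1$ if both are source coordinates. Otherwise it contains an independent noise term of variance at least $c_1$. Thus $K=1$.

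*Step 4: The maximum.* Fix $\alpha\in(0,1)$ and choose $t$ with $\Phi(t)^{\bar p}=\alpha$. Then $t\sim\sqrt{2\log\bar p}\asymp\sqrt l$. For large $n$, Hoeffding's inequality and the Gaussian tail bound show that a non-output coordinate of $X$ or $Y$ exceeds $\sigma t$ with probability at most
$$\exp\{-2\sigma^2t^2/(5s^2)\}\le p^{-2}.$$

For an output $j$, put $\pi=P(X_j>\sigma t)$. Since $\tau t\to0$ and $t\to\infty$, (14) and (15) give
$$\varsigma\log\frac{\pi}{1-\Phi(t)}\ge c\delta_n.$$
The function $-\log(1-x)/x$ is increasing. Hence $\vartheta=\log(1-\pi)/\log\Phi(t)$ also satisfies $\varsigma\log\vartheta\ge c\delta_n$. As $(1-\pi)^{\bar p}=\alpha^\vartheta$,
$$\rho_n\ge|\alpha^\vartheta-\alpha|-2/p.$$

Take $\alpha=1/2$ and note that $1/p=o(\delta_n\wedge1)$. This proves the first assertion. If $\delta_n\to\infty$, then $\liminf\rho_n$ is at least $\alpha$ when $\varsigma=1$, and at least $1-\alpha$ when $\varsigma=-1$. Since $\alpha$ is arbitrary, $\rho_n\to1$. $\square$

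**Proof of Proposition 2.2.** Let $k=\lfloor\log_2p\rfloor-1$, so that $p/4<2^k\le p/2$. Let $d$ be the largest odd integer not exceeding $p/(2k)$, and put $r=12\sqrt{n\log p}/\varrho$.

Split $\{-1,1\}^d$ into $A_+$ and $A_-$ by the sign of the coordinate sum $S$. Define
$$\varphi=\tfrac12\{\operatorname{dist}(\cdot,A_-)-\operatorname{dist}(\cdot,A_+)\}.$$
This function is 1-Lipschitz on $\mathbb R^d$. On the cube it equals $\operatorname{sign}(S)\sqrt{(|S|+1)/2}$.

Reserve $k$ disjoint groups $x^{(1)},\dots,x^{(k)}$ of $d$ coordinates. Index $2^k$ further coordinates by $\omega\in\{-1,1\}^k$, and set
$$\Psi_\omega(x)=\frac\varrho2\min\Big\{r,\ \min_{a\le k}\big(\omega_a\varphi(x^{(a)})\big)_+\Big\}.$$
All other coordinates of $\Psi$ are zero. At any point at most one $\Psi_\omega$ is nonzero, so $\Psi$ has Lipschitz constant at most $\varrho/\sqrt2$.

The chain is $x_i=\Psi(\epsilon_{i-1})+\epsilon_i$, which is stationary and 1-dependent. Moreover $P\{\Psi_\omega(\epsilon_0)>0\}=2^{-k}$, so
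$$\mathbb E\Psi_\omega(\epsilon_0)^4\le Cn^2\log^2p/p\to0.$$
This proves the assertions about fourth moments and $\Sigma$. In particular $P(T_Y\le2\sqrt{\log p})\to1$.

Let $\pi_0=P(|S|<2r^2)\le Cr^2/\sqrt d$. If $C_0$ and $n$ are large, then
$$k\pi_0\le Cn\log^{5/2}p/\sqrt p\le\tfrac14\log n,$$
and so $\pi_0\le1/4$. At a given time, all $k$ group sums are at least $2r^2$ in absolute value with probability $(1-\pi_0)^k\ge n^{-1/2}$. With probability tending to one, this happens at some time $0\le i<n$. Then $\Psi_\omega(\epsilon_i)=6\sqrt{n\log p}$ for some $\omega$.

The other values of $\Psi_\omega$ are nonnegative, and centering subtracts at most $nr2^{-k}=o(r)$ from their sum. By Hoeffding's inequality, $\min_j\sum_{i=1}^n\epsilon_{ij}\ge-2\sqrt{n\log p}$ with probability at least $1-1/p$. Hence $P(T_X>3\sqrt{\log p})\to1$, and $\rho_n\to1$. $\square$
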